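# A SHORT AVERAGING PROOF OF STRONG CONVERGENCE FOR BOUNDED ITERATES OF A RESOLVENT-FREE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adamu et al. (Fixed Point Theory, 26, 323-342, 2025) stated a strong convergence theorem for a resolvent-free method for a solvable inclusion $0\in Kx+Fx$ in a real Hilbert space, with $K$ monotone Lipschitz and $F$ maximal monotone and bounded. We give an elementary proof based on one inequality and an auxiliary average of the iterates. It uses no resolvent, regularization path or sum theorem, and it dispenses with the second of their two conditions on the parameters. If "bounded" means that $F$ has bounded range, we obtain their theorem in full; linear growth of $F$ suffices. If it means bounded on bounded sets, a one-dimensional example shows that their statement is false. In that case we prove that the iterates converge strongly to a solution exactly when they are bounded, which holds for sufficiently small or normalized steps.

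**Key Words and Phrases:** Monotone inclusion, iterative regularization, strong convergence, averaging.

**2020 Mathematics Subject Classification:** 47H05, 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $K:H\to H$ is monotone and Lipschitz, and $F:H\to2^H$ is maximal monotone. We consider the problem

$$\text{find } x\in H \text{ such that } 0\in Kx+Fx, \tag{1.1}$$

and write $\Omega$ for its solution set. To avoid evaluating the resolvent of $F$, Adamu et al. [1] studied the iteration

$$\begin{cases}u,x_1\in H,\\ x_{n+1}=x_n-\alpha_n\big(Kx_n+\chi_n+\theta_n(x_n-u)\big),\quad \chi_n\in Fx_n.\end{cases} \tag{1.2}$$

This is the iterative regularization scheme of Bruck [5] and of Bakushinskii and Polyak [3], applied to $K+F$; see also [9, 10]. The main result of [1], Theorem 3.1, asserts that $\{x_n\}$ converges strongly to a point of $\Omega$ if $F$ is bounded, $\Omega\ne\emptyset$, and $\{\alpha_n\},\{\theta_n\}\subset(0,1)$ satisfy

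(i) $\theta_n$ decreases to $0$, $\ \alpha_n\le\theta_n^2$, $\ \sum_n\alpha_n\theta_n=\infty$;

(ii) $(\theta_{n-1}/\theta_n-1)/(\alpha_n\theta_n)\to0$.

**Remark 1.1.** The word "bounded" needs care. The proof in [1] uses it to mean *bounded on bounded sets*. With that meaning the assertion is false, because the iterates may be unbounded (Example 4.1), so some restriction is unavoidable. With the meaning *of bounded range*, the assertion is true. We treat both meanings.

The proof in [1], like Bruck's (see the analysis in [13]), compares $x_n$ with the regularization path

$$y_n=\big(I+\theta_n^{-1}(K+F)\big)^{-1}u. \tag{1.3}$$

It needs a sum theorem to make $K+F$ maximal monotone, Minty's surjectivity theorem [15] to define $y_n$, and a theorem of Reich [17] for the convergence of $y_n$. It then needs an estimate of $\|y_n-y_{n-1}\|$, which is the source of condition (ii).

Recent analyses of anchored forward steps by Cai and Zheng [7] and Chen [8] estimate a residual instead. They require the explicitly evaluated operator to be Lipschitz. In (1.2), the vectors $Kx_n+\chi_n$ need not even tend to zero: for $K=0$ and $F=\partial|\cdot|$ on $\mathbb R$, one may take $|\chi_n|=1$ for all $n$.

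**Question 1.** Can the convergence of (1.2) be proved directly from monotonicity, with neither the path (1.3) nor a residual estimate?

We show that it can, whenever the iterates are bounded. We expand $\|x_{n+1}-y\|^2$ once, for a fixed point $y$. Multiplied by $\theta_n$, the resulting inequality shows that the weak cluster points of a running average of the iterates solve (1.1). Taken at the solution nearest to $u$, the same inequality then gives strong convergence of the iterates themselves.

**Remark 1.2.** The ingredients have a history. Locating the weak cluster points of averages by testing against the graph of the operator is the ergodic argument of Bruck [6] and Passty [16]. Averages of regularized iterates serve as approximate solutions of hierarchical problems in [12, 14, 20], and in [20] the weights are the regularization parameters. Our final use of the projection inequality is standard for Halpern's iteration [18, 19]. For the corresponding continuous flow, Cominetti, Peypouquet and Sorin [11] proved strong convergence with bounded variation of the regularization parameter in place of a condition like (ii). What we have not found in earlier work is the use of the average to prove strong convergence of the unaveraged sequence (1.2).

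## 2. Preliminaries

From now on $F$ is bounded on bounded sets, and $T:=K+F$. Since $x_1$ is arbitrary, (1.2) presupposes that $Fx\neq\emptyset$ for every $x$. (This is no restriction: a maximal monotone operator with locally bounded inverse is surjective [4, Théorème 2.3], and this applies to $F^{-1}$.)

We use two basic facts about Hilbert spaces. Every bounded sequence has a weakly convergent subsequence. The projection $p=P_Cu$ onto a nonempty closed convex set $C$ satisfies $\langle u-p,z-p\rangle\le0$ for all $z\in C$.

The first lemma is a form of Minty's classical characterization of zeros [15].

**Lemma 2.1.** *A point $z$ belongs to $\Omega$ if and only if $\langle w,y-z\rangle\ge0$ for all $y\in H$ and $w\in Ty$. In particular, $\Omega$ is closed and convex.*

*Proof.* Necessity follows from the monotonicity of $T$. Conversely, let $f\in Fy$, $t\in(0,1)$, $y_t=z+t(y-z)$ and $f_t\in Fy_t$. The hypothesis at $y_t$ and the monotonicity of $F$ give

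$$\langle Ky_t+f_t,y-z\rangle\ge0,\qquad\langle f-f_t,y-z\rangle\ge0.$$

Adding and letting $t\to0$ yields $\langle f+Kz,y-z\rangle\ge0$. Since $F$ is maximal, $-Kz\in Fz$. □

The second lemma adapts the usual argument for recursive inequalities (cf. [19]) to an average.

**Lemma 2.2.** *Let $\{\beta_n\}\subset(0,1)$ satisfy $\sum_n\beta_n=\infty$. Given $\{x_n\}\subset H$, define*

$$z_1=x_1,\qquad z_{n+1}=(1-\beta_n)z_n+\beta_nx_n. \tag{2.1}$$

*If $\ell:H\to\mathbb R$ is affine and the real numbers $a_n$ satisfy*

$$a_{n+1}\le(1-\beta_n)a_n+\beta_n\ell(x_n)+o(\beta_n),$$

*then $\limsup_n\,(a_n-\ell(z_n))\le0$.*

*Proof.* Let $\varepsilon>0$ and $c_n=a_n-\ell(z_n)-\varepsilon$. Since $\ell(z_{n+1})=(1-\beta_n)\ell(z_n)+\beta_n\ell(x_n)$, we have $c_{n+1}\le(1-\beta_n)c_n$ from some index $N$ on. As $\prod_{n\ge N}(1-\beta_n)=0$, it follows that $\limsup_nc_n\le0$. □

## 3. Main result

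For $q\in\Omega$ and $r>0$, define the finite number

$$M(q,r):=\sup\{\|Kx+\chi+\theta(x-u)\|^2:\ \|x-q\|\le r,\ \chi\in Fx,\ \theta\in(0,1)\}.$$

**Theorem 3.1.** *Let $K:H\to H$ be monotone and Lipschitz, let $F:H\to2^H$ be maximal monotone and bounded on bounded sets, and assume $\Omega\neq\emptyset$. Let $\{x_n\}$ be given by (1.2), where $\{\alpha_n\},\{\theta_n\}\subset(0,1)$ and*

$$\theta_{n+1}\le\theta_n,\qquad\theta_n\to0,\qquad\frac{\alpha_n}{\theta_n}\to0,\qquad\sum_{n=1}^\infty\alpha_n\theta_n=\infty. \tag{3.1}$$

*Then $\{x_n\}$ converges strongly to $P_\Omega u$ if and only if it is bounded. It is bounded in each of the following cases:*

(a) *$F$ has bounded range or, more generally, there is $c$ such that $\|\chi\|\le c(1+\|x\|)$ whenever $\chi\in Fx$;*

(b) *for some $q\in\Omega$ and $r>0$ with $\|x_1-q\|\le r$ and $\|u-q\|\le r/2$, we have $\alpha_nM(q,r)\le\theta_nr^2/2$ for all $n$.*

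*Proof.* Put $\beta_n=\alpha_n\theta_n$ and $d_n=Kx_n+\chi_n+\theta_n(x_n-u)$. Let $y\in H$ and $w\in Ty$. Expanding $\|x_n-y-\alpha_nd_n\|^2$ and using $\langle Kx_n+\chi_n-w,x_n-y\rangle\ge0$, we get

$$\begin{aligned}\|x_{n+1}-y\|^2\le{}&(1-2\beta_n)\|x_n-y\|^2+2\beta_n\langle u-y,x_n-y\rangle\\&+2\alpha_n\langle w,y-x_n\rangle+\alpha_n^2\|d_n\|^2.\end{aligned} \tag{3.2}$$

A convergent sequence is bounded. Conversely, suppose that $\{x_n\}$ is bounded. Then so are $\{d_n\}$ and the averages $\{z_n\}$ defined by (2.1). In particular, $\alpha_n^2\|d_n\|^2=o(\beta_n)$.

**Step 1: the weak cluster points of $\{z_n\}$ lie in $\Omega$.** Multiply (3.2) by $\theta_n$. Since $\theta_{n+1}\le\theta_n$ and $\theta_n\to0$,

$$\theta_{n+1}\|x_{n+1}-y\|^2\le(1-\beta_n)\,\theta_n\|x_n-y\|^2+2\beta_n\langle w,y-x_n\rangle+o(\beta_n).$$

Lemma 2.2, with $a_n=\theta_n\|x_n-y\|^2\ge0$, gives $\liminf_n\langle w,y-z_n\rangle\ge0$. Hence every weak cluster point $z$ of $\{z_n\}$ satisfies $\langle w,y-z\rangle\ge0$. As $y$ and $w\in Ty$ are arbitrary, $z\in\Omega$ by Lemma 2.1.

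**Step 2: $x_n\to p:=P_\Omega u$.** Take $y=p$ and $w=0$ in (3.2):

$$\|x_{n+1}-p\|^2\le(1-\beta_n)\|x_n-p\|^2+2\beta_n\langle u-p,x_n-p\rangle+o(\beta_n).$$

By Lemma 2.2,

$$\limsup_n\|x_n-p\|^2\le2\limsup_n\langle u-p,z_n-p\rangle.$$

The right side equals $2\langle u-p,z-p\rangle$ for some weak cluster point $z$ of $\{z_n\}$. Since $z\in\Omega$, it is at most $0$. Thus $x_n\to p$.

**Step 3: boundedness in cases (a) and (b).** For $q\in\Omega$, take $y=q$ and $w=0$ in (3.2), and use $2\langle u-q,x_n-q\rangle\le\|u-q\|^2+\|x_n-q\|^2$. This gives

$$\|x_{n+1}-q\|^2\le(1-\beta_n)\|x_n-q\|^2+\beta_n\Big(\|u-q\|^2+\frac{\alpha_n}{\theta_n}\|d_n\|^2\Big). \tag{3.3}$$

In case (b), if $\|x_n-q\|\le r$, the last bracket is at most $r^2/4+r^2/2$. Hence $\|x_{n+1}-q\|\le r$, and boundedness follows by induction.

In case (a), fix $q\in\Omega$. There is $C$ such that $M(q,r)\le Cr^2$ for all $r\ge1$. Choose $N$ with $2C\alpha_n\le\theta_n$ for $n\ge N$, and then put $r=\max\{1,\,2\|u-q\|,\,\|x_N-q\|\}$. The same induction applies from the index $N$. □

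**Remark 3.2.** Condition (i) implies (3.1), because it gives $\alpha_n/\theta_n\le\theta_n$. So for $F$ of bounded range, Theorem 3.1 contains [1, Theorem 3.1]. For $F$ bounded only on bounded sets, it yields the conclusion of that theorem for every bounded sequence of iterates, and hence in every instance where that conclusion is true. Under (i), case (b) applies to any $u$ and $x_1$ as soon as $\theta_1M(q,r)\le r^2/2$, where $r$ is chosen large enough for the two distance bounds.

**Remark 3.3.** Condition (ii) was never used. For example, $\alpha_n=(n+1)^{-2/3}$ and $\theta_n=(n+1)^{-1/3}$ satisfy (3.1), although the quotient in (ii) tends to $1/3$.

## 4. Illustrations and applications

**4.1. Unbounded iterates.** The following example justifies Remark 1.1. Its parameters are those of [1, Example 4.1].

**Example 4.1.** Let $H=\mathbb R$, $K=0$ and $Fx=\{x^3\}$. Then $F$ is maximal monotone and bounded on bounded sets, and $\Omega=\{0\}$. Take

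$$u=0,\qquad x_1=3,\qquad\alpha_n=(n+1)^{-2/3},\qquad\theta_n=(n+1)^{-1/4}.$$

Conditions (i) and (ii) hold, since $\alpha_n\le\theta_n^2$, $\alpha_n\theta_n=(n+1)^{-11/12}$ and $0\le\theta_{n-1}/\theta_n-1\le1/(4n)$.

We have $\alpha_1x_1^2\ge3$. If $\alpha_nx_n^2\ge3$, then

$$|x_{n+1}|=(\alpha_nx_n^2+\alpha_n\theta_n-1)|x_n|\ge2|x_n|,$$

and $\alpha_{n+1}\ge\alpha_n/2$ gives $\alpha_{n+1}x_{n+1}^2\ge3$. By induction, $|x_n|\ge3\cdot2^{n-1}$ for all $n$.

**Remark 4.2.** The step that fails in [1] is the claim that $M(q,r)\le r^2/2$ for large $r$. In Example 4.1, $M(0,r)\ge r^6$.

**4.2. Normalized steps.** Normalizing the step is a familiar device in subgradient methods (see, e.g., [2]). Here it restores convergence from every starting point without a growth condition.

**Corollary 4.3.** *Let $K$, $F$, $\Omega$, $\{\alpha_n\}$ and $\{\theta_n\}$ be as in Theorem 3.1, with neither (a) nor (b) assumed. For any $u,x_1\in H$, the sequence*

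$$x_{n+1}=x_n-\frac{\alpha_n}{1+\|d_n\|^2}\,d_n,\qquad d_n=Kx_n+\chi_n+\theta_n(x_n-u),\quad\chi_n\in Fx_n,$$

*converges strongly to $P_\Omega u$.*

*Proof.* This is (1.2) with steps $\tilde\alpha_n=\alpha_n/(1+\|d_n\|^2)$. Inequality (3.3) holds for arbitrary steps in $(0,1)$. For the steps $\tilde\alpha_n$, its last bracket is at most $\|u-q\|^2+\sup_k\alpha_k/\theta_k$. Hence $\{x_n\}$ is bounded by induction, and so is $\{d_n\}$. Therefore $\delta\alpha_n\le\tilde\alpha_n\le\alpha_n$ for some $\delta>0$. Thus $\{\tilde\alpha_n\}$ and $\{\theta_n\}$ satisfy (3.1), and Theorem 3.1 applies. □

**4.3. Application to signal processing.** The LASSO problem considered in [1] is to minimize $\frac12\|Ax-b\|_2^2+\lambda\|x\|_1$ over $\mathbb R^m$, with $\lambda>0$. Its minimizers exist by coercivity, and they are the solutions of (1.1) for $Kx=A^{\mathsf T}(Ax-b)$ and $F=\lambda\,\partial\|\cdot\|_1$. The range of $F$ lies in $[-\lambda,\lambda]^m$, so case (a) applies. Under (3.1), the iteration (1.2) with $\chi_n=\lambda\operatorname{sign}(x_n)$, taken coordinatewise, converges from every starting point to the minimizer nearest to $u$.

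## 5. Conclusion

Under (3.1), strong convergence of bounded iterates of (1.2) follows from two uses of the single inequality (3.2). The proof does not need the maximality of $K+F$, the existence, convergence or variation of the regularization path, or condition (ii). The same inequality gives boundedness when $F$ grows at most linearly, or when the steps are sufficiently small or normalized. Example 4.1 shows that boundedness can fail otherwise.
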